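\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\tPi}{\widetilde\Pi}
\begin{document}

\title{Locking time of output streams of leaky integrate-and-fire neurons under common excitatory Poisson input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two identical neurons are considered, which start from different states and receive the same Poisson stream of excitatory impulses of fixed height, with no other noise. After their first simultaneous firing the output streams coincide. The mean time to this event, maximized over the initial states, is called the locking time. It is compared with the counting error $\varkappa$, the variance per unit time of the output spike count that is not linearly explained by the input count. For the leaky integrate-and-fire neuron the locking time is proved to equal $1/\varkappa$ up to absolute constant factors. This holds for every threshold above the impulse height, every relaxation time and every input intensity. The lower bound extends to any neuron that resets at firing, has interspike intervals of finite variance, and fires at most half as often as it is stimulated. For high thresholds and mean input a fixed factor above threshold, the limit distribution of the time to locking is found. With independent stationary initial states, its mean multiplied by $\varkappa$ then tends to a number between $\pi^2/128$ and $1/12$.
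\end{abstract}

\section{Introduction}
A neuron communicates by a sequence of identical impulses, or spikes. The receiver can use their number (rate coding) or their positions in time (time coding). The two uses make different demands on the neuron. A rate code is accurate if the number of output spikes follows the number of input ones. A time code requires that the same input produce the same output spike times, whatever the state in which it finds the neuron. Cortical neurons do show such reproducibility under a repeated fluctuating current \cite{MS}.

Knight \cite{Knight} noticed that these demands conflict. A perfect integrator reproduces the input rate faithfully and never forgets its initial state. Leakage lets neurons with a common input synchronize, but it distorts the rate. Reproducibility under aperiodic input was studied further in \cite{BG}, and correlations caused by shared Poisson input in \cite{SK}. For smooth oscillators under weak noise or weak impulses, the speed of synchronization is given by a Lyapunov exponent, expressed through the derivative of the phase response curve \cite{TT,Nakao}. That formula is perturbative. It also does not apply to the leaky integrate-and-fire (LIF) neuron, whose response curve is discontinuous. We know of no earlier estimate of the synchronization time that is sharp for all parameters of this neuron.

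Vidybida and Shchur \cite{VS}, continuing \cite{V17}, argued that time coding has to be studied without the diffusion approximation. They calculated the moment-generating function of the interspike interval (ISI) for the LIF neuron with a threshold of 2. In their model reproducibility takes a sharp form: two copies of the neuron can fire at the same input impulse, and from then on their outputs are identical.

In the current paper we find how long this takes. Let $\LL$ be the mean time to the first common spike, for the worst pair of initial states. Let $\mu$ and $\mu_2$ be the first two ISI moments at input intensity $\lambda$. For the LIF neuron with excitatory Poisson impulses of a fixed subthreshold height, we prove that
\begin{equation}\label{main}
\frac1{130}\le\varkappa\,\LL\le C,\qquad
\varkappa=\frac1{\mu^3}\Big(\mu_2-\mu^2-\frac\lambda\mu\Big(\frac{\partial\mu}{\partial\lambda}\Big)^2\Big),
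\end{equation}
where $C$ does not depend on any parameter. The quantity $\varkappa$ measures the error of the rate code. So the speed at which spike times become reproducible equals, up to constants, the speed at which the neuron loses count of its input.

Section \ref{prelim} contains the definitions. The lower bound is proved in Sec.~\ref{lower} for a wide class of neurons. Section \ref{repr} represents the pair of LIF neurons by a martingale, and Sec.~\ref{upper} derives the upper bound from it. In Sec.~\ref{explicit} the result is made explicit for a threshold of 2 and for high thresholds.

\section{Preliminary results}\label{prelim}

\subsection{Model description}
We use the model of \cite{Stein,VS}. The potential $V$ decays exponentially with relaxation time $\tau$, and each input impulse raises it by $h$. When $V$ exceeds $\mathbb V_0$, the neuron fires and is reset to the rest state $V=0$. The only assumption is $\mathbb V_0>h$. We choose units with $\tau=h=1$ and write
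\[
\theta=\mathbb V_0/h>1,\qquad \beta=(\theta-1)/\theta .
\]
The input is a Poisson process $\Pi_t$ of intensity $\lambda>0$, and $\tPi_t=\Pi_t-\lambda t$.

Let $T$ be the first firing time and $n=\Pi_T$ the number of impulses used. The symbols $\PP_v,\E_v$ refer to the initial potential $v\in[0,\theta]$; for a single neuron, no index means $v=0$. Thus $\mu=\E T$ and $\E n=\lambda\mu$. A dense enough burst causes firing from any state, so $T$ and $n$ have exponential tails. For a given input, $T$ is non-increasing in $v$.

For two copies of the neuron with the same input, let $L$ be the first time at which they fire together. They have no common spike before $L$, and identical outputs from $L$ on. The \emph{locking time} is
\[
\LL=\sup\E L,
\]
the supremum being taken over pairs of initial states. Two neurons at rest give $\LL\ge\mu$.

Let $X_t$ be the potential of the neuron with the threshold removed. Then $V_t=X_t$ for $t<T$, and $\theta<X_T\le\theta+1$. We have
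\begin{equation}\label{free}
e^t(\lambda-X_t)=\lambda-v-Y_t,\qquad Y_t=\int_0^te^s\,d\tPi_s,\qquad \E Y_t^2=\frac\lambda2(e^{2t}-1).
\end{equation}
The generator of $X$ is $\mathcal Af(x)=-xf'(x)+\lambda(f(x+1)-f(x))$. Dynkin's formula for $f(x)=x$ gives
\begin{equation}\label{drift}
\E_vT\le\frac{\theta+1-v}{\lambda-\theta}\qquad\text{if }\lambda>\theta .
\end{equation}

Below, $c$ and $C$ are positive absolute constants, which may change from line to line. The variable $X_t$ is a constant plus a compound Poisson variable with jumps at most 1. By the Berry--Esseen inequality, its distribution function differs from the normal one with the same mean and variance by at most $C(\Var X_t)^{-1/2}$.

\subsection{Counting error}
Let $N_t$ be the number of output spikes up to time $t$. For real $b$ put
\[
\xi_b=1-T/\mu-b\,(n-\lambda T).
\]
This variable has mean zero, and $\E\xi_b^2/\mu$ is the asymptotic variance per unit time of $N_t-b\Pi_t$, see \cite{Smith}. We define the \emph{counting error} $\varkappa$, and the relative variance $\gamma$ of $n$, by
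\begin{equation}\label{kappa}
\varkappa=\frac1\mu\min_b\E\xi_b^2,\qquad\gamma=\frac{\Var n}{(\E n)^2}.
\end{equation}
The choice $b=1/(\lambda\mu)$ shows that
\begin{equation}\label{kg}
\varkappa\le\gamma/\mu .
\end{equation}
Since $\E(n-\lambda T)^2=\lambda\mu$, the minimization gives
\begin{equation}\label{kcov}
\varkappa\mu^3=\Var T-\big(\E[T\,\tPi_T]\big)^2/(\lambda\mu).
\end{equation}
The likelihood ratio of intensity $u\lambda$ to intensity $\lambda$, up to time $T$, is $u^ne^{-\lambda(u-1)T}$. For the LIF neuron, differentiation at $u=1$ gives $\E[T\tPi_T]=\lambda\,\partial\mu/\partial\lambda$. Hence (\ref{kappa}) agrees with (\ref{main}).

\section{A lower bound for general neurons}\label{lower}
In this section a neuron is any deterministic, causal, time-homogeneous device driven by $\Pi$ that returns to a fixed rest state whenever it fires. The definitions of $\LL$ and $\varkappa$ remain meaningful.

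\begin{theorem}\label{T1}
If $\E T^2<\infty$ and $\lambda\mu\ge2$, then $\LL\ge1/(130\varkappa)$. In particular, $\varkappa=0$ implies $\LL=\infty$.
\end{theorem}

\begin{proof}
Assume $\LL<\infty$, and take the minimizing $b$ in (\ref{kappa}). Start neuron A from rest at time $0$ and neuron B from rest at a time $s\le\mu$. Let $L'$ be the time of their first common spike. Then $\E L'\le s+\LL$.

Let $\Xi_A$ and $\Xi_B$ be the sums of $\xi_b$ over the ISIs of A and of B up to $L'$. For each neuron the number of these ISIs is a stopping time. Wald's identities give $\E\Xi_A^2=\varkappa\,\E L'$ and $\E\Xi_B^2=\varkappa\,\E(L'-s)$. Therefore
\begin{equation}\label{wald}
\E(\Xi_B-\Xi_A)^2\le2\varkappa(2\LL+s)\le6\varkappa\LL .
\end{equation}
On the other hand, $\Xi_B-\Xi_A$ differs from $s/\mu+b\tPi_s$ by an integer. Since $x^2\ge(1-\cos2\pi x)/(2\pi^2)$, the left side of (\ref{wald}) is at least $(1-\operatorname{Re}e^{s\psi})/(2\pi^2)$, where
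\[
\psi=2\pi i/\mu+\lambda(e^{i\phi}-1-i\phi),\qquad\phi=2\pi b .
\]

Put $x_0=2\pi/(\lambda\mu)\le\pi$. Then $|\psi|/\lambda$ is the distance from $(x_0,0)$ to the point $(\phi-\sin\phi,1-\cos\phi)$ of the cycloid. The arches of the cycloid are concave, so it avoids the open rhombus with vertices $(0,0)$, $(\pi,\pm2)$, $(2\pi,0)$. This rhombus contains the disc of radius $x_0/2$ around $(x_0,0)$. Hence $|\psi|\ge\pi/\mu$, and we may take $s=\pi/|\psi|$.

Now $|s\psi|=\pi$ and $\operatorname{Re}\psi\le0$. Either $\cos\operatorname{Im}(s\psi)\le0$, or $\operatorname{Re}(s\psi)\le-\pi\sqrt3/2$. In both cases $\operatorname{Re}e^{s\psi}<0.07$. So $\varkappa\LL\ge0.93/(12\pi^2)>1/130$.
\end{proof}

\section{A martingale representation of two neurons}\label{repr}

\subsection{Response to one impulse}
We return to the LIF neuron. Put $m(v)=\E_vT$ and $g(v)=\lambda m(v)=\E_vn$, with $m=g=0$ for $v>\theta$. Both functions are non-increasing. By the Markov property,
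\begin{equation}\label{second}
\E_vT^2=2\,\E_v\int_0^Tm(X_t)\,dt .
\end{equation}
So $\E T^2\le2\mu^2$. In the same way $\E n^2\le2(\E n)^2$, that is, $\gamma\le1$.

Let $U$ be the decay factor over one input interval; its density is $\lambda u^{\lambda-1}$ on $(0,1)$. Then $g(v)=1+\E g(1+Uv)$ on $[0,\theta]$. This is the integral form of the classical equation for the mean firing time \cite{Tuck}. It shows that $g$ is continuous on $[0,\theta]$ and locally Lipschitz on $(0,\theta]$. Define
\begin{gather*}
y(v)=g(v)-g(v+1)-1,\qquad w(v)=y(v)/v,\\
y_*=g(\theta-1)-1\ge1,\qquad w_*=y_*/(\theta-1).
\end{gather*}
The same equation gives $y\ge0$, $y(0)=0$, and $m'(v)=-w(v)$ for $v\ne\theta-1$. It also gives
\begin{align}
y(v)&=y_*\Big(\frac{\theta-1}v\Big)^\lambda,&&\theta-1<v\le\theta,\label{ytop}\\
y(v)&=\lambda\int_0^v\Big(\frac xv\Big)^\lambda\frac{y(x+1)}{x+1}\,dx
=\E\Big[\frac{Uv}{1+Uv}\,y(1+Uv)\Big],&&0<v\le\theta-1.\label{ylow}
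\end{align}
For (\ref{ylow}), write $y(v)=\E[g(1+Uv)-g(1+v)]$ and integrate $g'$.

\begin{lemma}\label{Ly}
For $0<v\le\theta$:
\begin{itemize}
\item[(a)] $\beta^{\lambda+1}w_*e^{-m(v)}\le w(v)\le w_*$, and $y(v)\le y_*$;
\item[(b)] $g(\theta)\ge y_*/16$;
\item[(c)] the function $u\mapsto y(ve^{-u/\lambda})$, $u\ge0$, is Lipschitz with constant $y_*$, apart from a jump of size $g(\theta)$ where its argument crosses $\theta-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{ylow}), $w(v)=\E[Uw(1+Uv)]$ for $v\le\theta-1$. Iteration gives $w(v)=\E_v[e^{-H}w(V_H)]$, where $H\le T$ is the first time at which $V>\theta-1$. By (\ref{ytop}), $\beta^{\lambda+1}w_*\le w(V_H)\le w_*$. Jensen's inequality gives $\E_ve^{-H}\ge e^{-m(v)}$. The bound on $y$ follows from $w\le w_*$ and (\ref{ytop}).

(b) If $\theta\le2$, then (\ref{ylow}) gives $y(\theta-1)\le\beta y_*$, so $g(\theta)=y_*-y(\theta-1)\ge y_*/2$. If $\theta\ge2$ and $\lambda\le2\theta$, then $g(\theta)\ge\beta^\lambda y_*\ge y_*/16$. If $\lambda\ge2\theta$, then $y_*\le3$ by (\ref{drift}), while $g(\theta)\ge1$.

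(c) At the point $x=ve^{-u/\lambda}$ the derivative is $y(x)$ if $x>\theta-1$, and $y(x)-\frac x{x+1}y(x+1)$ if $x<\theta-1$. Both lie in $[-y_*,y_*]$. The size of the jump is read from the definition of $y$.
\end{proof}

Between impulses $m(V_t)$ grows at the rate $y(V_t)$. At an impulse, $m(V_t)-\mu N_t$ drops by $(1+y(V_{t-}))/\lambda$. Hence
\begin{equation}\label{mart}
d\big(t+m(V_t)-\mu N_t\big)=-\lambda^{-1}\big(1+y(V_{t-})\big)\,d\tPi_t .
\end{equation}
Start the neuron from rest. Let $x_j$ be its potential just before the $j$-th impulse, $y_j=y(x_j)$, and let $\mathcal F_j$ be generated by the first $j$ input intervals. Integration of (\ref{mart}) gives $n-\lambda\mu=-\int_0^Ty(V_{t-})\,d\tPi_t$, so that
\[
\Var n=\E\sum_{j\le n}y_j^2 .
\]
The next lemma shows that the terms of this sum grow along an ISI. This is why two neurons at different stages of their ISIs cannot respond to the input in the same way.

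\begin{lemma}\label{Lgrow}
On the event $\{2\le j<n\}$ we have $\E[y_{j+1}^2\mid\mathcal F_j]\ge(1+1/x_j)\,y_j^2$. Consequently $y_{j\wedge n}^2$ is a bounded submartingale, and for every stopping time $1\le k\le n$,
\begin{equation}\label{sumk}
\E\sum_{j\le k}y_j^2\le\theta\,\E y_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=x_j\le\theta-1$. Apply the Cauchy--Schwarz inequality in (\ref{ylow}), and then use $x/v\le(x+1)/(v+1)$ for $x\le v$:
\[
y(v)^2\le\frac v{v+1}\,\lambda\int_0^v\Big(\frac{x+1}{v+1}\Big)^\lambda\frac{y(x+1)^2}{x+1}\,dx
\le\frac v{v+1}\,\E\,y\big(U(v+1)\big)^2 .
\]
Since $x_{j+1}=U(v+1)$, this is the first claim. Also $y_1=0$. Thus the conditional mean of $y_{j+1}^2-y_j^2$ is at least $y_j^2/(\theta-1)$ for all $j<n$. Summation over $j<k$ gives (\ref{sumk}).
\end{proof}

Put $p=\E y_n^2$. From (\ref{sumk}) and (\ref{ytop}),
\begin{equation}\label{p}
\Var n\le\theta p,\qquad\beta^{2\lambda}\le p\le y_*^2 .
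\end{equation}

\subsection{Phase difference}
Let neurons A and B have the same input, and let $V^A_0\ge V^B_0$. Their order is preserved between firings, so their spikes alternate until $L$; this interlacing is well known, see e.g.\ \cite[Lemma 5.5]{Dou}. At each time, either $N^A=N^B$ and $V^A\ge V^B$, or $N^A=N^B+1$ and $V^A\le V^B$.

As in \cite{SP}, we measure phase by the mean time to the next event. The phase difference is
\[
D_t=m(V^B_t)-m(V^A_t)+\mu(N^A_t-N^B_t)\in[0,\mu].
\]
By (\ref{mart}) it is a martingale:
\begin{equation}\label{D}
dD_t=\lambda^{-1}\big(y(V^A_{t-})-y(V^B_{t-})\big)\,d\tPi_t .
\end{equation}
From time $L$ on it equals $0$ or $\mu$. Exchanging the roles of the neurons replaces $D$ by $\mu-D$.

After each firing before $L$, one neuron is at rest and the other has a potential $v\in[1,\theta]$. Call this \emph{state $v$}. When starting from state $v$, we name the neuron at rest B and the other one A. We write $T$ for the first firing time of A, and $S\ge T$ for that of B. Put $\delta=\min(D_0,\mu-D_0)$. Since $g(x)-g(x+1)\ge1$ and $g\ge1$ on $[0,\theta]$,
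\begin{equation}\label{D0}
D_0=\mu-m(v)\ge\lfloor v\rfloor/\lambda\ge v/(2\lambda),\qquad\delta\ge1/\lambda .
\end{equation}
The impulse at time $T$ brings B to a level $v'$, and
\begin{equation}\label{step}
\theta-ve^{-T}<v'\le\theta+1-ve^{-T},\qquad D_T=m(v').
\end{equation}
If $v'>\theta$ the neurons lock. Otherwise the next state is $v'$.

We measure progress towards locking by two concave functions, symmetric about $\mu/2$:
\[
F_1(x)=\sqrt{\min(x,\mu-x)/\mu},\qquad F_2(x)=\ln\big(1+\lambda\min(x,\mu-x)\big).
\]
For the start from state $v$, let $\Delta_i=F_i(D_0)-\E F_i(D_S)\ge0$ for $i=1,2$, and let $\Delta_3=\PP(L\le S)$. The \emph{gain} of the state is
\[
\Gamma(v)=\Delta_1+\frac{\Delta_2}{\ln(1+\lambda\mu)}+\Delta_3 .
\]

\begin{lemma}\label{Lcount}
Let $\eta>0$. Suppose that $\Gamma(v)\ge\eta$ for all states with $m(v)\ge0.49\mu$, or else for all states with $m(v)\le0.51\mu$. Then $\LL\le C\mu(1+1/\eta)$.
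\end{lemma}

\begin{proof}
Let $t_0,t_1,\dots$ be the successive firing times of the pair, stopped at $L$. The decrements $\Delta_1,\Delta_2$ of the state at $t_j$ refer to the interval $[t_j,t_{j+2}]$, so their sums telescope. Summing over the states visited before $L$, we get
\begin{equation}\label{budget}
\E\sum\Delta_i\le2\,\E F_i(D_{t_0})\quad(i=1,2),\qquad\E\sum\Delta_3\le2 .
\end{equation}
So $\E\sum\Gamma\le6$, and the chosen class of states is visited at most $6/\eta$ times on average.

By (\ref{step}), $\E m(v')=\mu-m(v)$, while $0\le m(v')\le\mu$. By Markov's inequality, a state outside the class is followed by a state in the class, or by locking, with probability at least $2/51$. The mean number of all visited states is therefore at most $C(1+1/\eta)$. Each wait for the next firing has conditional mean at most $\mu$.
\end{proof}

\begin{lemma}\label{Lgain}
Let $S'\le S$ be a stopping time, and $R=\E\min\{1,(D_{S'}-D_0)^2/\delta^2\}$. Then
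\[
\Delta_1\ge\frac{\E(D_{S'}-D_0)^2}{8\mu^2},\qquad\Delta_1\ge cR\sqrt{\delta/\mu},\qquad\Delta_2\ge cR .
\]
\end{lemma}

\begin{proof}
Since $F_i(D_t)$ is a supermartingale, $S$ may be replaced by $S'$. Let $\rho$ be the value at $S'$ of that one of the martingales $D$, $\mu-D$ which starts at $\delta$. As $\E\rho=\delta$,
\[
\Delta_1\ge\frac{\sqrt\delta-\E\sqrt\rho}{\sqrt\mu}=\frac{\E(\sqrt\rho-\sqrt\delta)^2}{2\sqrt{\delta\mu}},
\]
which gives the first two bounds. Similarly $\Delta_2\ge\E(z-1-\ln z)$, where $z=(1+\lambda\rho)/(1+\lambda\delta)$. Here $|z-1|\ge|\rho-\delta|/(2\delta)$ by (\ref{D0}).
\end{proof}

\section{Locking time}\label{upper}

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that, for the LIF neuron with any $\mathbb V_0>h>0$, $\tau>0$ and $\lambda>0$,
\[
\frac1{130\,\varkappa}\le\LL\le C\,\frac\mu\gamma\le\frac C\varkappa .
\]
For any initial states, $\PP(L>2j\LL)\le2^{-j}$, $j=1,2,\dots$
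\end{theorem}

The first inequality is Theorem \ref{T1}, since $n\ge2$. The last one is (\ref{kg}). The tail bound follows from Markov's inequality and the Markov property. As $\gamma\le1$, it remains to prove
\begin{equation}\label{goal}
\Gamma(v)\ge c\gamma
\end{equation}
for one of the two classes of states in Lemma \ref{Lcount}.

We distinguish four ranges of parameters, using two large absolute constants. The constant $C_0$ is chosen in Sec.~\ref{mod}. After it, $\theta_0$ is chosen so large that all statements made ``for large $\theta$'' in Secs.~\ref{strong}--\ref{weak} hold for $\theta\ge\theta_0$.

\subsection{Bounded threshold: $\theta\le\theta_0$}
Let $x_j$, $y_j$, $n$ refer to neuron B, and let $\tilde y_j$ be the value of $y$ for A just before the $j$-th impulse. By (\ref{D}),
\[
Q:=\lambda^2\,\E(D_S-D_0)^2=\E\sum_{j\le n}(y_j-\tilde y_j)^2 .
\]
We claim that for all parameters and all states
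\begin{equation}\label{last}
Q+y_*^2\Delta_3\ge cp .
\end{equation}

Condition on $\mathcal F_{j-1}$. Suppose that B has not fired yet and that $V^B>\theta-1$; otherwise $n\neq j$. Let $u$ be the next input interval multiplied by $\lambda$, so that $u$ has density $e^{-u}$. Neuron B fires if and only if $u<s:=\lambda\ln(V^B/(\theta-1))$. Let $\tilde s\ge-\infty$ be the corresponding number for A. By (\ref{ytop}), the conditional mean of $y_j^2\mathbf 1_{n=j}$ is
\begin{equation}\label{lastj}
y_*^2e^{-s}(1-e^{-s})\le y_*^2e^{-s}\min(s,1).
\end{equation}

Put $\eta=\min(s,1)/128$. If $|\tilde s-s|\le\eta$, both neurons fire with probability at least $1-e^{-s/2}\ge\min(s,1)/4$. If $|\tilde s-s|>\eta$, then by Lemma \ref{Ly} the difference $y_j-\tilde y_j$, as a function of $u$, jumps at $s$ by at least $y_*/16$. It is Lipschitz with constant $2y_*$ on each of the intervals $(s-\eta,s)$ and $(s,s+\eta)$. On one of them its absolute value is thus at least $y_*/64$, and its conditional mean square is at least $(y_*/64)^2\eta e^{-s-1}$.

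In both cases the conditional mean of $(y_j-\tilde y_j)^2+y_*^2\mathbf 1_{\text{both fire}}$ is at least $c$ times (\ref{lastj}). Summation over $j$ proves (\ref{last}).

Since $y_*\le\lambda\mu$, Lemma \ref{Lgain}, (\ref{last}) and (\ref{p}) give $\Gamma(v)\ge cp/(\lambda\mu)^2\ge c\gamma/\theta$. This is (\ref{goal}) for $\theta\le\theta_0$.

\subsection{Strong input: $\lambda\ge100\,\theta$}\label{strong}
Here $n$ can be nearly deterministic and $\Var n$ exponentially small, so all errors have to be compared with $p$. Put $\omega=\lambda/\theta$. By (\ref{drift}) and (\ref{p}), for large $\theta$,
\[
y_*\le2,\qquad\theta\le\lambda\mu\le2\theta,\qquad p\ge e^{-4\omega}.
\]
Take a state with $m(v)\ge0.49\mu$. Then $v\le0.52\,\theta$ by (\ref{drift}). Since $1\le g(x)-g(x+1)\le3$, we have $v/3\le\lambda\delta\le\lambda D_0\le6v$.

Let A fire at the $k$-th impulse, and put $q=n-k$. Suppose $q>j\ge1.1v$. By (\ref{step}), B loses at least $j-v\ge j/11$ through leakage during the $j$ input intervals after $T$. These intervals then last at least $j/(11\theta)$ in total. The Chernoff bound gives
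\begin{equation}\label{qtail}
\PP(q>j)\le2^je^{-\omega j/22}\le e^{-\omega j/44},\qquad j\ge1.1v .
\end{equation}

\emph{Variance of the phase difference.} We show that
\begin{equation}\label{Q}
Q\ge c\,(p+v\Var n/\theta).
\end{equation}
By (\ref{D0}), $\Delta_3\le Q$, so (\ref{last}) gives $Q\ge cp$. In view of (\ref{p}), we may now assume that $v$ exceeds a large absolute constant. Put $i_1=\lfloor0.8v\rfloor$ and $i_2=\lceil1.1v\rceil$. Then $i_2\le1.4\,i_1$ and $i_1+i_2\le\theta<n$. We compare the sums
\[
\Sigma_A=\E\sum_{k<j\le n}\tilde y_j^2,\qquad\Sigma_B=\E\sum_{k<j\le n}y_j^2 .
\]

Since $x_j\le j-1$, Lemma \ref{Lgrow} shows that $\E y_j^2/(j-1)$ is non-decreasing for $2\le j\le i_2$. After the $k$-th impulse A starts afresh from rest. Using also (\ref{qtail}), we get
\begin{equation}\label{SA}
\Sigma_A\le\tfrac12i_2\,\E y_{i_2}^2+4\,\E(q-i_2)_+\le0.7\,i_1\,\E y_{i_2}^2+p .
\end{equation}

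Let $k'=\max(k,i_2)\le n$. If $k'+i_1>n$, then $q<i_1$. By (\ref{step}), $q>ve^{-T}-1$, so in that case $T>0.2$. This forces $\Pi_{0.2}\le1.25\,\theta$, an event of probability at most $e^{-\lambda/10}$. By the submartingale property, for large $\theta$,
\begin{equation}\label{SB}
\Sigma_B\ge\sum_{i=1}^{i_1}\big(\E y_{(k'+i)\wedge n}^2-4e^{-\lambda/10}\big)\ge i_1\,\E y_{k'}^2-p .
\end{equation}

Since $\E y_{i_2}^2\le\E y_{k'}^2$, the bounds (\ref{SA}) and (\ref{SB}) give $\Sigma_A\le0.7\Sigma_B+2p$. The inequality $(y-\tilde y)^2\ge y^2/6-\tilde y^2/5$ now yields $Q\ge\Sigma_B/40-p$. Together with $Q\ge cp$, this gives $Q\ge c(\Sigma_B+p)$. Finally, by (\ref{sumk}) and (\ref{SB}),
\[
\Var n\le\theta\,\E y_{k'}^2+\Sigma_B\le C(\theta/v)(\Sigma_B+p).
\]
This proves (\ref{Q}).

\emph{Truncation.} Neuron A receives $q$ impulses between $T$ and $S$, so $\lambda D_S\le3q$. Hence $\lambda|D_S-D_0|\le\max(3q,6v)$. For a large absolute constant $j_0$, the event $\{q>2v+j_0\}$ contributes to $Q$ at most
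\[
9\sum_{j\ge j_0}(j+1)^2e^{-\omega j/44}\le Q/2,
\]
because $Q\ge ce^{-4\omega}$. Outside this event $|D_S-D_0|\le C\delta$. So $R\ge cQ/v^2$ in Lemma \ref{Lgain}, and
\[
\Delta_1\ge c\,\frac{\Var n}{\theta v}\sqrt{\frac v\theta}\ge c\,\frac{\Var n}{\theta^2}\ge c\gamma .
\]

\subsection{Moderate input: $\theta+C_0\sqrt\theta\le\lambda\le100\,\theta$}\label{mod}
Put
\[
d=\lambda-\theta,\qquad\eps=\lambda/d^2,\qquad\ell(x)=\ln\frac{\lambda-x}d .
\]
Then $1/d\le\eps\le100/C_0^2$, so $\eps$ is as small as we wish.

On $[0,\theta]$ we have $0\le-1-\mathcal A\ell\le\lambda f$, where $f(x)=(\lambda-x)^{-2}$. By convexity $\mathcal Af\ge2f$, whence $\E_x\int_0^Tf(X_t)\,dt\le2/d^2$. Also $-2/d\le\ell\le0$ on $[\theta,\theta+1]$. Dynkin's formula therefore gives
\begin{equation}\label{ml}
|m(x)-\ell(x)|\le2\eps,\qquad0\le x\le\theta+1 .
\end{equation}
In particular $\mu\ge c$. Further, $c\le m(\theta-d/100)-m(\theta)\le w_*d/100$. Together with (\ref{drift}) and (\ref{p}) this shows that
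\[
c\lambda/d\le y_*\le2\lambda/d,\qquad\gamma\le4\eps/\mu^2 .
\]
Take a state with $m(v)\le0.51\mu$, so that $m(v)/2\le\delta\le m(v)$. We prove that
\begin{equation}\label{modgoal}
\Delta_1\ge c\eps/\mu^2\qquad\text{or}\qquad\Delta_2\ge c .
\end{equation}
This implies (\ref{goal}). Indeed, $\lambda=e^{2\ell(0)}/\eps$, so $\ln(1+\lambda\mu)\le C\mu^2/\eps$. In what follows a large absolute constant $K$ is fixed first, and then $C_0$ is taken so large that $K\eps$ is small.

\emph{Case $m(v)\ge K\eps$.} Put $\eta=\sqrt{\eps\min(\ell(v),1)}\le\ell(v)/2$ and $t=\ell(v)-\eta$. By (\ref{free}), the threshold-free potential of A satisfies
\[
\E_vX_t\ge\theta-2d\eta,\qquad\Var X_t\ge d^2\eta^2/4\ge\min(K-2,\theta)/4 .
\]
By the Berry--Esseen inequality, $\PP(T\le t)\ge\PP_v(X_t>\theta)\ge c$. On the event $\{T\le t\}$, relations (\ref{step}) and (\ref{ml}) give
\[
D_T\ge\ln\Big(1+\frac{ve^{-t}}d\Big)-4\eps
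=\ell(0)-\ell(v)+\ln\Big(1+\frac v\lambda(e^\eta-1)\Big)-4\eps .
\]
Here $\ell(0)-\ell(v)\ge D_0-4\eps\ge c$, and so $v/\lambda=1-e^{\ell(v)-\ell(0)}\ge c$. Since $\eta/\eps$ is large, $D_T-D_0\ge c\eta$ on this event. As $\eta\le C\delta$, Lemma \ref{Lgain} gives
\[
\Delta_1\ge c\,\frac{\eps\min(\delta,1)}{\delta^2}\sqrt{\frac\delta\mu}\ge\frac{c\,\eps}{\mu^2}.
\]

\emph{Case $m(v)<K\eps$.} Now $\delta=m(v)$. The martingale $\rho_t=\mu-D_t$ starts at $\delta$, and for $t<T$ it equals $m(V^A_t)+(\mu-m(V^B_t))$. Let $S'$ be the minimum of $T$ and the first time at which $\rho_t\ge2\delta$. The jumps of $\rho$ are at most $y_*/\lambda\le16\,m(\theta)\le16\,\delta$, so $\rho_{S'}\le18\,\delta$.

Before $S'$ we have $m(V^A)\le2\delta$, hence $V^A\ge\theta/2$ by (\ref{ml}). We also have $V^B\le2\lambda\delta+1$, as in (\ref{D0}). Since $\beta^\lambda\ge c$, Lemma \ref{Ly}(a) gives $y(V^A)\ge cy_*$ and $y(V^B)\le C(K\eps+1/\theta)\,y_*$. For large $C_0$ and $\theta$ the second bound is below half of the first. By (\ref{D}),
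\[
\E(\rho_{S'}-\delta)^2\ge c\,(y_*^2/\lambda)\,\E S'\ge c\,\eps\,\E S'.
\]
Moreover,
\[
\delta=\E S'+\E[m(V^A_{S'});\,S'<T]\le\E S'+18\,\delta\,\PP(\rho_{S'}\ge2\delta).
\]
So $\E S'\ge\delta/2$ or $\PP(\rho_{S'}\ge2\delta)\ge1/36$. As $\delta<K\eps$, both alternatives give $R\ge c$, and thus $\Delta_2\ge c$. This proves (\ref{modgoal}).

In this subsection the number 100 can be replaced by any fixed larger number, with a change of the constants only.

\subsection{Weak input: $\lambda\le\theta+C_0\sqrt\theta$}\label{weak}
For large $\theta$ we have $\lambda\le2\theta$, so $w_*\le64\,m(\theta)$ by Lemma \ref{Ly}(b). Put $t_*=\ln(128\,\theta)$. If neither neuron has fired for a time $t_*$, their potentials differ by at most $1/128$. Then $|m(V^A)-m(V^B)|\le m(\theta)/2$. This quantity is the current value of one of the non-negative martingales $D$, $\mu-D$. At the next firing that martingale is at least $m(\theta)$, unless the neurons lock. So they lock with probability at least $1/2$. Such a silent period occurs before $S$ whenever $S>2t_*$. Hence, for every state,
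\begin{equation}\label{silent}
\Delta_3\ge\tfrac12\,\PP_0(T>2t_*).
\end{equation}

If $\mu\ge4t_*$, the Paley--Zygmund inequality and $\E T^2\le2\mu^2$ give $\Delta_3\ge1/16$, and (\ref{goal}) holds. Assume from now on that $\mu<4t_*$. Then $\lambda\ge\theta/2$ for large $\theta$. Otherwise, the bound $\E_02^{X_t}\le e^\lambda$ would give $\PP_0(T\le t)\le\lambda t\,2^{1-\theta}e^{\theta/2}$, and $\mu$ would be exponentially large.

Put $d_0=(C_0+1)\sqrt\theta$ and $v_0=\lambda-d_0$. Then $\theta/4\le v_0\le\theta-\sqrt\theta$ and $d_0^2\ge2\lambda$. Define
\[
\varsigma=1+m(v_0),\qquad\ell_+(x)=\ln\max\Big(1,\frac{\lambda-x}{d_0}\Big).
\]
An ISI consists of an almost deterministic rise to $v_0$, followed by a wait of order $\varsigma$. The next lemma makes this precise.

\begin{lemma}\label{Lweak}
Under these assumptions, for large $\theta$:
\begin{itemize}
\item[(a)] $\ell_+(x)-C\le m(x)\le\ell_+(x)+\varsigma$ for $x\ge0$; in particular $\mu\ge\frac12\ln\theta-C$;
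\item[(b)] $\gamma\le C\varsigma^2/\mu^2$;
\item[(c)] $\PP_x(T>m(x)+K\varsigma)\ge c_K$ for $x\le v_0$ and $K>0$, where $c_K>0$ depends only on $K$;
\item[(d)] $\lambda w_*\le e^{\mu+C\varsigma}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x>v_0$ this is monotonicity. For $x\le v_0$, let $G<T$ be the first time at which $X>v_0$. Optional stopping in (\ref{free}) gives $\E_xe^G\le2e^{\ell_+(x)}$. If $G\le\ell_+(x)-s$ with $s\ge1$, then $Y_G\ge(\lambda-x)/2$. By Doob's inequality this has probability at most $2\lambda e^{-2s}/d_0^2\le e^{-2s}$. Hence $\E_x(G-\ell_+(x))^2\le C$ and $\E_xG\le\ell_+(x)+1$. It remains to note that $\E_xG\le m(x)\le\E_xG+m(v_0)$.

(b) We have $\mathcal A(x-\lambda)^2=\lambda-2(x-\lambda)^2$ and $\ell_+(x)\le(x-\lambda)^2/d_0^2$. So $2\E_{v_0}\int_0^T\ell_+(X_t)\,dt\le\varsigma$. By (\ref{second}) and (a), $\E_{v_0}T^2\le3\varsigma^2$. For the start from rest, the decomposition $T=G+(T-G)$ and monotonicity now give $\Var T\le C\varsigma^2$. Finally, $\Var n\le2\lambda^2\Var T+2\lambda\mu\le C\lambda^2\varsigma^2$.

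(c) We have $\mathcal A(x-v_0)^2=2(x-v_0)(\lambda-x)+\lambda\le d_0^2$. Therefore $m(v_0)\ge\theta/d_0^2\ge c$, and $t:=m(v_0)/2\ge c\varsigma$. The Paley--Zygmund inequality gives $\PP_{v_0}(T>t)\ge c$, and the Berry--Esseen inequality gives $\PP_{v_0}(X_t\le v_0)\ge c$.

Both events are decreasing in the set of input impulses. By the Harris inequality, such events are positively correlated \cite[Theorem 20.4]{LP}. So they occur together with probability at least $c$. Repeating this and using monotonicity, we get $\PP_{v_0}(T>jt)\ge c^j$. By the proof of (a), a neuron started at $x$ stays at or below $v_0$ until time $(\ell_+(x)-1)_+$ with probability at least $1/2$. Together with (a), these two bounds give (c).

(d) By Lemma \ref{Ly}(a), $w\ge cw_*e^{-\varsigma}$ on $[v_0,\theta]$. Integration gives $\varsigma\ge c\sqrt\theta\,w_*e^{-\varsigma}$. Now use $\lambda\le2\theta$ and $\sqrt\theta\le Ce^\mu$.
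\end{proof}

If $\mu\le3\varsigma$, then $2t_*\le5\mu\le15\varsigma$. In this case (\ref{silent}) and part (c) give $\Delta_3\ge c$.

Let $\mu>3\varsigma$, and take a state with $m(v)\ge0.49\mu$. Then $v<v_0$ and $D_0\le2\delta$. By part (b), it suffices to prove $\Gamma(v)\ge c\varsigma^2/\mu^2$. Put $t=m(v)+K\varsigma$, with an absolute constant $K$ chosen separately in the two cases below. The event $\{T>t\}$ has probability at least $c_K$. On it, (\ref{step}) gives $\lambda-v'\le d_0+\lambda e^{-t}$. By part (a),
\[
D_T\le\varsigma+1+(\ell_+(0)-t)_+\le C_1\varsigma+(D_0-K\varsigma)_+,
\]
where the absolute constant $C_1$ does not depend on $K$.

\emph{Case $D_0\ge(C_1+1)\varsigma$.} Take $K=C_1+1$. Then $D_T\le D_0-\varsigma$ on $\{T>t\}$, and Lemma \ref{Lgain} gives $\Delta_1\ge c\varsigma^2/\mu^2$.

\emph{Case $D_0<(C_1+1)\varsigma$.} On $\{T>t\}$ the potentials at time $t$ differ by $ve^{-t}$. By (\ref{D0}) and part (d), for $K$ large enough,
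\[
D_t\le w_*ve^{-t}\le2\lambda w_*D_0e^{-t}\le2D_0e^{D_0+C\varsigma-K\varsigma}\le D_0e^{-5\varsigma}.
\]
If $\lambda D_0e^{-5\varsigma}\le1/2$, then $\Delta_3\ge c_K/2$, because $D_T\ge1/\lambda$ unless the neurons lock. Otherwise $1+\lambda D_t\le6\lambda\delta e^{-5\varsigma}$ on $\{T>t\}$. Consider the variable
\[
F_2(D_0)+F_2'(D_0)(D_{t\wedge T}-D_0)-F_2(D_{t\wedge T}),
\]
where $F_2'$ is a one-sided derivative. It is non-negative by concavity, and its mean is at most $\Delta_2$. On $\{T>t\}$ it is at least $5\varsigma-\ln6-2\ge\varsigma$. So $\Delta_2\ge c\varsigma$. Since $\ln(1+\lambda\mu)\le C\mu$, we get $\Gamma(v)\ge c\varsigma/\mu\ge c\varsigma^2/\mu^2$.

This completes the proof of (\ref{goal}) and of Theorem \ref{T2}. \qed

\section{Explicit cases}\label{explicit}

\subsection{Threshold of 2}
Let $h<\mathbb V_0<2h$. In the notation of \cite{VS}, put $r=\lambda\tau$ and $a=(\mathbb V_0-h)/h=e^{-T_2/\tau}$. Let $\Psi=r\beta^r\Phi(\beta,1,r)$, where $\Phi$ is the Lerch transcendent. By the likelihood ratio of Sec.~\ref{prelim}, $\E u^n$ equals the moment-generating function \cite[Eq.~(21)]{VS} taken at intensity $u\lambda$ and argument $\lambda(u-1)$:
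\[
\E u^n=u^2+\frac{a^ru^2(u-1)}{1-u\Psi}.
\]
By Theorem \ref{T2}, the locking time equals, up to absolute constant factors,
\[
\frac\mu\gamma=\frac{(2-2\Psi+a^r)^3}{\lambda\,a^r(1-\Psi)(1+\Psi-a^r)}.
\]
As $\lambda\to\infty$ this is asymptotic to $8e^{\lambda T_2}/\lambda$. Under intense stimulation the neuron counts almost perfectly, and its spike times take exponentially long to become reproducible.

\subsection{High threshold}

\begin{theorem}\label{T3}
Let $\theta\to\infty$ and $\lambda/\theta\to\alpha\in(1,\infty)$, with time in units of $\tau$. Put
\[
\Theta=\ln\frac\alpha{\alpha-1},\qquad
\sigma^2(x)=\frac{(1-e^{-x})(1-e^{x-\Theta})}{\Theta\,(\alpha-1)^2},\quad0\le x\le\Theta .
\]
\begin{itemize}
\item[(a)] Suppose that $\ln\frac{\lambda-V^B_0}{\lambda-V^A_0}\to x_0\in(0,\Theta)$. Then $L/\theta$ converges in distribution, and with all moments, to the time at which the diffusion $dZ=\sigma(Z)\,dW$, $Z_0=x_0$, reaches $\{0,\Theta\}$. Here $W$ is a Wiener process.
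\item[(b)] If the two initial potentials are independent and have the stationary distribution, then
\[
\varkappa\,\E L\to\frac1{2\Theta^4}\int_0^\Theta\sigma^2(x)\,dx\int_0^\Theta\frac{x(\Theta-x)}{\sigma^2(x)}\,dx
\in\Big[\frac{\pi^2}{128},\frac1{12}\Big].
\]
\end{itemize}
\end{theorem}

The coefficient $\sigma^2$ vanishes linearly at both ends, as for the distance between two points in the coalescing flows of Harris \cite{Harris}. The two bounds in (b) are $0.077\ldots$ and $0.083\ldots$

\begin{proof}
Here constants may depend on $\alpha$. We use Sec.~\ref{mod}, where now $\eps$ is of order $1/\theta$, $y_*=O(1)$ and $\mu\to\Theta$.

\emph{One ISI.} By Chebyshev's inequality and the Markov property, $\PP_v(T>j(\Theta+1))\le(C/\theta)^j$. So each exponential moment of $T$ is bounded for large $\theta$, uniformly in $v$. Also $n\le\theta+1+\theta T$. By Burkholder's inequality, $Y_T$ and $\tPi_T$ are $O(\sqrt\theta)$ in every $L^k$.

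Start from state $v$. Equation (\ref{free}) for the two neurons gives $e^T(\lambda-X_T)=\lambda-v-Y_T$ and $e^T(\lambda-v')=\lambda-Y_T$. All these quantities are at least $d-1\ge c\theta$. Taking logarithms and using (\ref{ml}), we obtain
\begin{equation}\label{expand}
T=\ell(v)-\frac{Y_T}{\lambda-v}+O(\theta^{-1}),\qquad
D_T-D_0=\frac{v\,Y_T}{\lambda(\lambda-v)}+O(\theta^{-1}),
\end{equation}
in every $L^k$ and uniformly in $v$. The first formula also holds for $v=0$. Since $\E Y_T^2=\frac\lambda2\E(e^{2T}-1)$, we have, with $x=D_0$,
\[
\E(D_T-D_0)^2=\frac\lambda{2d^2}\,(1-e^{-x})^2\big(1-e^{2(x-\Theta)}\big)+o(\theta^{-1}).
\]
The interval from $T$ to $S$ contributes the same expression with $x$ replaced by $\Theta-x$. Extend $\sigma$ by zero outside $[0,\Theta]$. Adding the two contributions gives, uniformly in $v$,
\begin{equation}\label{cycle}
\E(D_S-D_0)^2=\frac{\Theta\sigma^2(D_0)+o(1)}\theta,\qquad\E(D_S-D_0)^4=O(\theta^{-2}).
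\end{equation}

\emph{Part (a).} Keep the names A and B fixed, and let $D^{(i)}$ be the value of $D$ at the $i$-th spike of B. By (\ref{ml}) and (\ref{D}), $D^{(1)}\to x_0$ in probability. The sequence $D^{(i)}$ is a martingale whose increments satisfy (\ref{cycle}), also after locking. As $\sigma^2$ is Lipschitz, the equation for $Z$ has a unique solution by the Yamada--Watanabe criterion. By the diffusion approximation theorem \cite[Theorem 7.4.1]{EK}, the process $D^{(1+\lfloor\theta t/\Theta\rfloor)}$ converges weakly to $Z_t$.

Let $I$ be the number of the spike of B at which locking occurs. Let $I_\eta\le I$ be the first $i$ with $\min(D^{(i)},\mu-D^{(i)})\le\eta$. For small $\eta>0$, the variable $\Theta I_\eta/\theta$ converges in distribution to the exit time of $Z$ from $(\eta,\Theta-\eta)$, because $\sigma>0$ at both ends of this interval. Apply (\ref{budget}) and (\ref{modgoal}) from the spike $I_\eta$ on, and count states as in Lemma \ref{Lcount}. This gives
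\[
\E(I-I_\eta)\le C(\theta\sqrt\eta+\ln\theta).
\]
Letting $\eta\to0$, we see that $\Theta I/\theta$ has the claimed limit. So does $L/\theta$, since the ISIs of B have mean $\Theta+o(1)$ and variance $O(1/\theta)$. The same count from an arbitrary state gives $\LL=O(\theta)$. The tail bound of Theorem \ref{T2} then gives the convergence of moments.

\emph{Part (b).} The stationary law of $V$ is its normalized mean occupation measure over one ISI. By (\ref{mart}) and Doob's inequality, $\sup_{t<T}|m(V_t)-\mu+t|\to0$ in $L^2$. So the stationary law of $m(V)$ tends to the uniform law on $[0,\Theta]$, and $\min(D_0,\mu-D_0)$ becomes uniform on $[0,\Theta/2]$.

The mean absorption time $f(x)$ of $Z$ is symmetric about $\Theta/2$. It solves $\sigma^2f''=-2$ with $f(0)=f(\Theta)=0$. By part (a) and bounded convergence,
\[
\frac{\E L}\theta\to\frac1\Theta\int_0^\Theta f(x)\,dx=\frac1\Theta\int_0^\Theta\frac{x(\Theta-x)}{\sigma^2(x)}\,dx .
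\]
From (\ref{expand}) with $v=0$ we get $\lambda\Var T\to(e^{2\Theta}-1)/2$ and $\E[T\tPi_T]\to1-e^\Theta$. By (\ref{kcov}),
\[
\theta\varkappa\to\frac1{\alpha\Theta^3}\Big(\frac{e^{2\Theta}-1}2-\frac{(e^\Theta-1)^2}\Theta\Big)=\frac1{2\Theta^3}\int_0^\Theta\sigma^2(x)\,dx .
\]
The product of the two limits is the stated one.

By the Cauchy--Schwarz inequality this product is at least
\[
\frac1{2\Theta^4}\Big(\int_0^\Theta\sqrt{x(\Theta-x)}\,dx\Big)^2=\frac{\pi^2}{128}.
\]
The functions $1-e^{-x}$ and $x/(1-e^{-x})$ are log-concave. Hence $\sigma^2(x)$ and $x(\Theta-x)/\sigma^2(x)$ are log-concave and symmetric about $\Theta/2$, so both increase on $[0,\Theta/2]$. By Chebyshev's integral inequality the product is at most $\frac1{2\Theta^3}\int_0^\Theta x(\Theta-x)\,dx=\frac1{12}$.
\end{proof}

\section{Conclusions}
In the current paper, the time needed by two LIF neurons with a common excitatory Poisson input to produce identical output streams is found up to absolute constant factors. It is the inverse of the counting error, Eq.~(\ref{main}), for all $\mathbb V_0>h$, $\tau$ and $\lambda$. It can therefore be estimated from the first two ISI moments of a single neuron, as functions of the input intensity.

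Theorem \ref{T1} shows that no resetting neuron which has finite ISI variance and at least halves its input rate can both count accurately and lock quickly. By Theorem \ref{T2}, the LIF neuron attains this limit up to a constant. The constant given by the proof is very large, and no attempt was made to reduce it. In the regime of Theorem \ref{T3}(b), the mean time to locking is asymptotically within 8\% of $1/(12\varkappa)$. Inhibition, random impulse heights and noise that differs between the two neurons are not covered.

\end{document}
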